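# Limits of Joint Modeling in Worst-case Convex Tail Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lam and Mottet bound a tail quantity by optimizing over all convex extensions of a density known up to a threshold. We ask how far this bound improves when the same information is available for the absolute return of every linear portfolio of $d$ risks. The known parts are assumed to agree exactly with a normal or Student model, and the joint law is otherwise unspecified. For $d\le5$ there is no improvement for any bounded objective. For $d\ge6$ the bound on remote tail probabilities improves strictly. We also prove matching upper and lower bounds on the largest remaining overestimate of a tail probability. Its order is $d^{-3}$ in the normal case. With $\alpha$ degrees of freedom, it is $d^{-\alpha/2}$ for $\alpha\le\sqrt3$ and $d^{-3(\alpha+1)/(2\alpha+6)}$ for $\alpha\ge\sqrt3$.

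## 1. Introduction

Risk analysts usually know much more about the center of a distribution than about its tail. Lam and Mottet (2017) proposed to bridge this gap with one geometric premise: the density is known up to a threshold and is convex beyond it. Their worst-case bound is tight for this information. It can nevertheless be very conservative, because a fixed share of the tail mass may escape to infinity. They close by suggesting a multivariate extension and the use of further constraints to reduce conservativeness.

These suggestions are connected. A portfolio return is one of many projections of the same random vector, and information on the other projections supplies further constraints.

**Example 1.** A firm is exposed to $d$ risk factors. For every portfolio, the absolute standardized return is known to have the half-normal density on $[0,2]$ and is assumed to have a convex extension beyond $2$. The probability of exceeding $2$ is thus $4.55\%$. For a portfolio treated alone, the worst-case probability of exceeding $b$ stays above $1.85\%$, however large $b$ is. Can the firm lower this figure by requiring all the tails to come from one joint distribution?

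This paper determines the dimension at which such an improvement first becomes possible, and the order of the conservativeness that remains in high dimension. We return to the example in Section 5.

## 2. Approach and Main Contributions

We impose the constraints of Lam and Mottet on every portfolio at once. The non-tail parts are taken from a normal or Student reference law. Competing joint laws need not be elliptical or have any moments. In this setting:

1. We identify a critical dimension. For $d\le5$, every feasible univariate tail extends to a feasible joint law, so the univariate bound cannot be improved. This fails for every $d\ge6$.

2. We find the exact order in $d$ of the largest gap between the worst-case and reference tail probabilities. The lower bounds come from explicit joint densities that preserve all the non-tail parts and all the convexity constraints.

3. We show that the Student rate changes form at tail index $\sqrt3$. Below this value, escaping mass accounts for the rate. Above it, a small oscillation at a fixed loss level does.

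The table gives the order of the largest gap. The last column, which follows from the same proofs, shows what convexity contributes.

| Reference | With tail convexity | Without a shape constraint |
|---|---|---|
| Normal | $d^{-3}$ | $d^{-1}$ |
| Student, $\alpha\ge\sqrt3$ | $d^{-3(\alpha+1)/(2\alpha+6)}$ | $d^{-1/2}$ |
| Student, $\alpha\le\sqrt3$ | $d^{-\alpha/2}$ | $d^{-\min(\alpha,1)/2}$ |

Section 3 reviews earlier work. Section 4 gives the formulation, results and main arguments. Section 5 revisits Example 1, and Section 6 concludes. Technical proofs are in the Appendix.

## 3. Related Work

### 3.1. Worst-case Tail Analysis

Mottet and Lam (2017) add moment constraints and higher-order monotonicity to the univariate problem. Bai, Lam and Zhang (2023) quantify the conservativeness of the convex bound as the threshold grows. In several dimensions, Lam, Liu and Zhang (2021) constrain the shape of the joint density, and Engelke and Ivanovs (2017) constrain the extremal dependence. Our shape constraints instead apply to projections, and our asymptotic parameter is the dimension.

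The closest analogue of our first question is the projection property of Popescu (2007). Under mean and covariance constraints, every feasible univariate law is a projection of a feasible joint law, in any dimension. Theorem 1 shows that the counterpart in our setting holds exactly up to dimension five.

### 3.2. Literature Related to the Proofs

Complete projections determine a law (Cramér and Wold 1936). Boman and Lindskog (2009) study projections known only away from the origin. Ours are known only near it, as in the interior problem of tomography. Non-uniqueness in that problem and local inversion in odd dimensions are classical (Natterer 1986). Here we must measure the non-uniqueness under positivity and convexity, with sharp dependence on $d$. We are not aware of earlier rates for this problem.

Several tools are borrowed. The description of marginals of spherical laws goes back to Williamson (1956) and Eaton (1981). Our smoothing argument follows Esseen (1945), with a one-sided derivative bound in the spirit of Hörmander (1954). Lemma 5 uses Sonin's method (Szegő 1975, Section 7.31). The Student construction uses the projective covariance of the Radon transform, as presented by Boman and Lindskog (2009).

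## 4. Abstract Formulation and Results

### 4.1. Formulation

The reference law $P_0$ on $\mathbb R^d$ has density
$$p_0(x)\propto e^{-\|x\|^2/2}\quad\text{(normal)},\qquad\text{or}\qquad p_0(x)\propto(1+\|x\|^2)^{-(d+\alpha)/2}\quad\text{(Student)},$$
where $\alpha>0$. A nonsingular scale matrix can be removed by a linear change of variables, provided all portfolios have their thresholds at the same quantile level.

Under $P_0$, the density $f_0$ of $|\theta\cdot X|$ depends on neither $d$ nor the unit vector $\theta$. Fix a threshold $a$ such that $f_0''>0$ on $[a,\infty)$. This means $a>1$ in the normal case and $a>(\alpha+2)^{-1/2}$ in the Student case. Put
$$\eta=f_0(a),\qquad \nu=-f_0'(a),\qquad \beta=\int_a^\infty f_0.$$
Call a probability density $f$ on $[0,\infty)$ *feasible* if
$$f=f_0\text{ on }[0,a],\qquad f(a+)=\eta,\qquad f'_+(a)\ge-\nu,\qquad f\text{ is convex on }[a,\infty).$$
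These are the constraints of Lam and Mottet.

Let $\mathcal A_d$ be the set of laws on $\mathbb R^d$ under which $|\theta\cdot X|$ has a feasible density for every unit $\theta$. For bounded measurable $h$, define
$$Z_d(h)=\sup_{P\in\mathcal A_d}E\,h(|X_1|).\tag{1}$$
The choice of the portfolio $X_1$ is immaterial, and $Z_1(h)$ is the univariate bound. We measure conservativeness by the *gap* and the *escaping mass*,
$$G_d(b)=Z_d(1_{(b,\infty)})-P_0(|X_1|>b),\qquad m_d=\lim_{b\to\infty}G_d(b).$$

For comparison, let $\mathcal B_d\supset\mathcal A_d$ require only that the law of each $|\theta\cdot X|$ agree with the reference on $[0,a]$. Denote its gap by $G_d^{\mathcal B}(b)$. Dropping a coordinate preserves membership in either class, so all these quantities are non-increasing in $d$.

Every feasible density dominates the function $f^\triangle$ that equals $f_0$ on $[0,a]$ and $(\eta-\nu(t-a))_+$ for $t>a$. Taking the maximum of $f^\triangle$ and a long, nearly flat line gives feasible densities converging to $f^\triangle$. Hence, as in Lam and Mottet (2017),
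$$m_1=1-\int_0^\infty f^\triangle=\beta-\frac{\eta^2}{2\nu}>0.\tag{2}$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $a$ and $\alpha$, and also on $b$ in statements about a fixed $b$.

### 4.2. The Critical Dimension and the Sharp Rates

**Theorem 1.** *For either reference law:*

1. *If $d\le5$, every feasible $f$ is the density of $|X_1|$ under a spherically symmetric law in $\mathcal A_d$. Hence $Z_d(h)=Z_1(h)$ for all bounded measurable $h$.*
2. *If $d\ge6$, then $m_d<m_1$. Hence $G_d(b)<G_1(b)$ for all sufficiently large $b$.*

**Theorem 2.** *For the normal reference, $\sup_{b>a}G_d(b)\asymp d^{-3}$. Moreover, $G_d(b)\asymp d^{-3}$ for every fixed $b>a$.*

**Theorem 3.** *For the Student reference, let $\gamma=3(\alpha+1)/(2\alpha+6)$. Then:*

1. $m_d\asymp d^{-\alpha/2}$.
2. $\sup_{b>a}G_d(b)\asymp d^{-\min(\alpha/2,\gamma)}$.
3. *For every fixed $b>a$, $G_d(b)\gtrsim d^{-\gamma}$. If $\alpha\ge\sqrt3$, then $G_d(b)\asymp d^{-\gamma}$.*

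The two exponents in Part 2 are equal exactly when $\alpha=\sqrt3$.

**Proposition 1.** *Without the shape constraint, $\sup_{b>a}G^{\mathcal B}_d(b)$ has order $d^{-1}$ for the normal reference and $d^{-\min(\alpha,1)/2}$ for the Student reference.*

Since (1) is the smallest bound valid throughout $\mathcal A_d$, the lower bounds in Theorems 1–3 apply to every method that uses only this information.

### 4.3. Main Mathematical Developments

#### 4.3.1. Spherical Extensions

*Proof of Theorem 1.* For Part 1, let $f$ be feasible and set $F(u)=f(\sqrt u)$. On $[0,a^2]$, $F$ is convex and decreasing by the formula for $f_0$. On $[a^2,\infty)$, it is a convex non-increasing function of a concave function, and so is convex. The slope constraint makes $F$ convex across $a^2$. Since $F(\infty)=0$, there is a positive measure $\mu$ with
$$f(t)=\int(r^2-t^2)_+\,\mu(dr).$$
If $X$ is uniform on the sphere of radius $r$ in $\mathbb R^5$, then $|X_1|$ has density $3(r^2-t^2)_+/(2r^3)$. A mixture of these laws therefore gives every $|\theta\cdot X|$ the density $f$. Dropping coordinates covers $d<5$.

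For Part 2, first fix any $d$. Choose laws in $\mathcal A_d$ with $P(\|X\|>j)\ge m_d-1/j$, and apply an independent uniformly random orthogonal transformation to each. Averages of feasible densities are feasible, so the resulting spherical laws lie in $\mathcal A_d$. Let $f_j$ be the density of $|X_1|$ under the $j$th law. For spherical laws, $P(|X_1|\le T\mid\|X\|=r)\to0$ as $r\to\infty$. Thus
$$\limsup_{j\to\infty}\int_0^Tf_j\le1-m_d\qquad\text{for every }T.\tag{3}$$

Now let $d=6$ and suppose $m_6=m_1$. Since $f_j\ge f^\triangle$, (2) and (3) give $f_j\to f^\triangle$ locally in $L^1$. Each $f_j$ is a fixed constant times a probability mixture of the functions
$$t\mapsto r^{-1}(1-t^2/r^2)_+^{3/2}.$$
On a compact subinterval of $(0,\infty)$, these functions and their derivatives are bounded and $1/2$-Hölder, uniformly in $r$. By the Arzelà–Ascoli theorem, $f^\triangle$ is continuously differentiable on $(0,\infty)$. But it has a kink at $a+\eta/\nu$. Hence $m_6<m_1$, and monotonicity covers $d>6$. ∎

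#### 4.3.2. What the Non-tail Parts Determine

The upper bounds start from the following fact. On each line through the origin, the non-tail parts fix a number of moments proportional to $d$.

**Lemma 1.** *Let $d=2k+1\ge3$, and let $P\in\mathcal B_d$ be invariant under $x\mapsto-x$. For every bounded even Borel function $\varphi$ on $S^{d-1}$ and every integer $0\le j<k$,*
$$E\big[\varphi(X/\|X\|)\,\|X\|^{-1-2j}\big]=E_0\big[\varphi(X/\|X\|)\,\|X\|^{-1-2j}\big].$$

*Proof.* See Appendix A.1. ∎

To treat both classes together, set $q=3$ for $\mathcal A_d$ and $q=1$ for $\mathcal B_d$, and let
$$\gamma_q=\frac{q(\alpha+1)}{2(\alpha+q)}.$$
In the next three propositions, $d$ is odd and sufficiently large.

**Proposition 2.** *Uniformly over $P$ in the class and over $b>a$,*
$$\big|P(|X_1|>b)-P_0(|X_1|>b)\big|\lesssim\begin{cases}d^{-q}&\text{(normal)},\\ d^{-\alpha/2}+d^{-\gamma_q}&\text{(Student)}.\end{cases}$$
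*In the Student case, $P(|X_1|>d)\lesssim d^{-\alpha/2}$ as well.*

*Proof.* Lemma 1 controls the low frequencies of a weighted law of $1/X_1$. Convexity survives this inversion and controls the high frequencies. See Appendix A.3. ∎

#### 4.3.3. What They Leave Undetermined

**Proposition 3.** *For fixed $b>a$, the class contains a law $P$ with*
$$P(|X_1|>b)-P_0(|X_1|>b)\gtrsim\begin{cases}d^{-q}&\text{(normal)},\\ d^{-\gamma_q}&\text{(Student)}.\end{cases}$$

**Proposition 4.** *For the Student reference, $m_d\gtrsim d^{-\alpha/2}$.*

*Proofs.* Both are by construction. See Appendix B. ∎

*Proof of Theorems 2 and 3 and Proposition 1.* By monotonicity it suffices to consider large odd $d$. Proposition 2 gives all the upper bounds. Propositions 3 and 4 give the lower bounds, because $\sup_bG_d^{\mathcal B}(b)\ge\sup_bG_d(b)\ge m_d$. Finally, $\gamma_1=1/2$, $\gamma_3=\gamma$, and $\gamma\le\alpha/2$ if and only if $\alpha\ge\sqrt3$. ∎

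## 5. Example 1 Revisited

Here $a=2$, $\beta\approx0.04550$, $\eta\approx0.10798$ and $\nu=2\eta$. By (2) and Theorem 1,
$$m_1=\dots=m_5\approx0.01850,\qquad m_6<m_5.$$

For $d=7$ we can quantify the gain. Take a spherical law in $\mathcal A_7$ under which $|X_1|$ has density $f$. Then $F(u)=f(\sqrt u)$ is a positive mixture of the functions $(r^2-u)_+^2$. So $-F'$ is continuous and convex, equals $\eta/2$ at $u=4$, and has integral $\eta$ over $[4,\infty)$.

The function $(\eta/2)(2-u/4)_+$ has the same initial value and integral. By convexity, $-F'$ lies first below it and then above it. Comparing tail integrals gives $F(u)\ge\eta(2-u/4)_+^2$ for $u\ge4$. By (3),
$$m_7\le\beta-\eta\int_2^{\sqrt8}(2-t^2/4)^2\,dt<0.0131.$$
The firm therefore gains nothing with five factors. With seven, its bound on remote losses falls from $1.85\%$ to below $1.31\%$.

## 6. Conclusion

For normal and Student non-tail parts, imposing tail convexity on all portfolios first improves the univariate bound in dimension six. The largest remaining gap in tail probability decays polynomially in the dimension, and we have found its exponent in both families.

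Two limitations remain. For $\alpha<\sqrt3$, we determine the largest gap but not the order of the gap at a fixed $b$. Also, the upper bounds use exact non-tail information, and we have not quantified their sensitivity to estimation error. The lower bounds hold for any relaxed formulation whose feasible set contains $\mathcal A_d$.

# Appendix

Throughout, $d=2k+1$. Except in Lemma 1, $d$ is sufficiently large. The letters $c,C$ denote positive constants independent of $d$.

## A. Proofs for Section 4.3.2

### A.1. Proof of Lemma 1

All projections of $\mu=P-P_0$ vanish on $(-a,a)$. In odd dimension, the Radon inversion formula reads
$$\phi(x)=c_d\int_{S^{d-1}}\phi_\theta^{(2k)}(\theta\cdot x)\,d\theta\qquad(\phi\in C_c^\infty),$$
where $\phi_\theta(t)$ is the integral of $\phi$ over $\{\theta\cdot x=t\}$. If $\phi$ is supported in $\{\|x\|<a\}$, each $\phi_\theta$ is supported in $(-a,a)$. Hence $\mu$ vanishes on that ball.

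Let $\mathcal Y$ be a spherical harmonic of even degree $l$, and let $\psi\in C_c(-a,a)$. For $\|x\|\ge a$, the Funk–Hecke and Rodrigues formulas give
$$\int_{S^{d-1}}\mathcal Y(\theta)\psi(\theta\cdot x)\,d\theta=c_{d,l}\,\mathcal Y\Big(\frac{x}{\|x\|}\Big)\int\frac{\psi(t)}{\|x\|}\,Q_l\Big(\frac t{\|x\|}\Big)dt,$$
where $c_{d,l}\ne0$ and $Q_l(s)=(d/ds)^l(1-s^2)^{l+k-1}$. The left side has $\mu$-integral zero. Therefore the polynomial
$$t\mapsto\int\mathcal Y(x/\|x\|)\,\|x\|^{-1}Q_l(t/\|x\|)\,\mu(dx)$$
vanishes identically.

For $j<k$, the coefficient of $s^{2j}$ in $Q_l$ is nonzero. So the image of $\|x\|^{-1-2j}\mu(dx)$ on the sphere is an even finite measure that annihilates all even harmonics, and it is therefore zero. The moments under $P_0$ are finite because $1+2j<d$. ∎

### A.2. Smooth Test Functions

Let $P\in\mathcal B_d$. Multiplying $X$ by an independent random sign, we may assume that $P$ is symmetric. Write $\Delta[\cdot]=E[\cdot]-E_0[\cdot]$. Call a quantity *negligible* if it is $O(e^{-cd})$.

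In the normal case, set $\alpha=6$ for the rest of Appendix A, purely as an auxiliary exponent. Define
$$W=\frac{\sqrt d\,|X_1|}{\|X\|},\qquad V=\frac{\sqrt d\,\operatorname{sign}X_1}{\|X\|},\qquad U=\frac VW=\frac1{X_1}.$$

Under $P_0$, $W$ and $V$ are independent, and the density of $W$ is bounded uniformly in $d$. In terms of independent chi variables, $|V|$ is distributed as $\sqrt d/\chi_d$ in the normal case and as $\chi_\alpha\sqrt d/\chi_d$ in the Student case. The formula for chi moments gives
$$P_0(|V|\le x)\lesssim x^\alpha,\qquad E_0|V|^j\le(C\lambda_d)^j\quad(j\le k+3),\tag{4}$$
where $\lambda_d=1$ in the normal case and $\lambda_d=\sqrt d$ in the Student case. In the Student case, $V$ also has density $\lesssim|v|^{\alpha-1}$.

Put $\Lambda=c_0d/\lambda_d$ for a small constant $c_0$.

**Lemma 2.** *Suppose $\Phi(w,v)=\int_{-\Lambda}^\Lambda e^{i\xi v}\phi(w,\xi)\,d\xi$, with $\phi$ Borel and $\sup_w\int|\phi(w,\xi)|\,d\xi\lesssim d^{10}$. Then $\Delta[|V|^r\Phi(W,V)]$ is negligible for $r=1,3$.*

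*Proof.* Let $J$ be the even number in $\{k-1,k\}$, and expand $e^{i\xi V}$ to degree $J-1$. The odd powers contribute zero by symmetry. The even powers contribute zero to $\Delta$ by Lemma 1. That lemma also gives $E|V|^{r+J}=E_0|V|^{r+J}$. By (4), the remainder is
$$\lesssim d^{10}\Lambda^J(C\lambda_d)^{J+3}/J!,$$
which is negligible when $c_0$ is small. ∎

Fix an integer $M>\alpha+4$. The *spectrum* of a function is the support of its Fourier transform. We use three fixed functions.

- $K$ is a real even Schwartz function with spectrum in $[-1,1]$ and $\widehat K=1$ near $0$. It has integral one and all its higher moments vanish. Write $K_\Omega(u)=\Omega K(\Omega u)$.
- $\Pi$ is the convolution of $(1+|u|)^{-M}$ with a nonzero, nonnegative Schwartz function with spectrum in $[-1,1]$. Then $\Pi(u)\asymp(1+|u|)^{-M}$ and $|\Pi^{(j)}|\lesssim\Pi$ for $j\le3$.
- $\chi:\mathbb R\to[0,1]$ is smooth and even, vanishes on $[-1/2,1/2]$, and equals one outside $(-1,1)$.

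**Lemma 3.** *Uniformly over positive Borel functions $x(\cdot)$,*
$$\big|\Delta[\chi(V/x(W))]\big|\lesssim\Lambda^{-\alpha}.$$
*In particular, uniformly over constants $x>0$,*
$$P(|V|\le x/2)\le P_0(|V|\le x)+O(\Lambda^{-\alpha}).\tag{5}$$

*Proof.* First suppose that $x(\cdot)\ge1/\Lambda$. The function $g_x(v)=\chi(v/x)/|v|$ satisfies $|g_x^{(M)}(v)|\lesssim x^{-M-1}\Pi(v/x)$. Taylor's formula and the vanishing moments of $K$ give
$$|g_x-g_x*K_\Lambda|(v)\lesssim(x\Lambda)^{-M}x^{-1}\Pi(v/x).$$
Both $g_x*K_\Lambda$ and this majorant have spectrum in $[-\Lambda,\Lambda]$. Their Fourier transforms have $L^1$ norm $O(\Lambda)$; for the former, use $\|g_x\|_2\lesssim x^{-1/2}$ and the Cauchy–Schwarz inequality. Applying Lemma 2 to both, with $x=x(W)$, gives
$$|\Delta[\chi(V/x)]|\lesssim E_0\Big[(x\Lambda)^{-M}\frac{|V|}x\,\Pi(V/x)\Big]+e^{-cd}.$$
By independence and (4), the expectation given $W$ is $\lesssim(x\Lambda)^{-M}x^\alpha\le\Lambda^{-\alpha}$.

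The choice $x=2/\Lambda$ now shows that $P(|V|\le1/\Lambda)\lesssim\Lambda^{-\alpha}$. For general $x(\cdot)$, replacing $x$ by $\max(x,1/\Lambda)$ changes $\chi(V/x)$ only when $|V|\le1/\Lambda$. This proves the first claim. For (5), use $1\{|V|\le x/2\}\le1-\chi(V/x)\le1\{|V|\le x\}$. ∎

### A.3. Proof of Proposition 2

The last assertion follows from (4) and (5), since $|X_1|>d$ implies $|V|<d^{-1/2}$.

For the main assertion, put $b_*=\Lambda$ in the Student case and $b_*=a\Lambda/8$ in the normal case. Since $P_0(|X_1|>b_*)\lesssim\Lambda^{-\alpha}$, monotonicity in $b$ lets us assume $a<b\le b_*$. Put $s=1/b$.

*Step 1: Inversion.* Define the measure $N(du)=E[|U|^3;U\in du]$, define $N_0$ likewise, and let $D=N-N_0$. This signed measure is supported in $[-1/a,1/a]$. We have
$$1\{|X_1|>b\}=1-\chi\big(V/(sW)\big)+\chi(U/s)1\{|U|<s\}.$$
The function $\chi(u/s)u^{-3}$ vanishes at $s/2$ and has variation $O(s^{-3})$ on $[s/2,s]$. By Lemma 3 and symmetry,
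$$\big|\Delta[1\{|X_1|>b\}]\big|\lesssim\Lambda^{-\alpha}+s^{-3}\sup_{s/2\le u_1<s}|D([u_1,s))|.\tag{6}$$

We claim that, in the sense of distributions,
$$D^{(q-1)}\ge-C|u|^{\alpha+3-q}.\tag{7}$$
The density of $N_0$ is $n_0(u)=|u|f_0(1/|u|)/2\lesssim|u|^{\alpha+2}$. This proves (7) for $q=1$.

For $q=3$, $N$ has density $n(u)=|u|f(1/|u|)/2$ with $f$ feasible. The map $u\mapsto uf(1/u)$ is convex on $(0,1/a]$ because $f$ is convex on $[a,\infty)$. Since $n$ is even, nonnegative and tends to zero at the origin, it is convex on $[-1/a,1/a]$. On this interval,
$$n_0''(u)=|u|^{-3}f_0''(1/|u|)/2\lesssim|u|^\alpha.$$
At $\pm1/a$, the function $n-n_0$ is continuous, and its derivative jumps upward because $f'_+(a)\ge-\nu$. This proves (7).

*Step 2: Smoothing.* Fix $u_1\in[s/2,s)$ and $\Omega\ge1/s$. Let $\varphi=1_{[u_1,s)}$ and
$$\Pi_\Omega(u)=\Pi(\Omega(u-u_1))+\Pi(\Omega(u-s)).$$
The function $\epsilon(u)=1\{u\ge0\}-\int_{-\infty}^uK$ decays faster than any power. So do its first two primitives, since the first two moments of $K$ vanish. Consequently
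$$\varphi-\varphi*K_\Omega=\Omega^{1-q}R^{(q-1)}\qquad\text{for some }R\text{ with }|R|\lesssim\Pi_\Omega.$$
By (7), $|D^{(q-1)}|\le D^{(q-1)}+2C|u|^{\alpha+3-q}du$ as measures. Integrate by parts, apply this inequality, and integrate by parts back. The result is
$$|D([u_1,s))|\lesssim s^{\alpha+3}(s\Omega)^{-q}+\Big|\int F_1\,dD\Big|+\Big|\int F_2\,dD\Big|,\tag{8}$$
where $F_1=\varphi*K_\Omega$ and $F_2=\Omega^{1-q}\Pi_\Omega^{(q-1)}$. Each $F\in\{F_1,F_2\}$ has spectrum in $[-\Omega,\Omega]$ and satisfies
$$|F(u)|\lesssim\big(1+\Omega\operatorname{dist}(u,[s/2,s])\big)^{-M},\qquad|F'|\lesssim\Omega\,\Pi_\Omega.\tag{9}$$

Write $N^I,N_0^I,D^I$ for the contributions of the event $\{W\in I\}$. For a test function $H$,
$$\int H\,dD^I=\Delta\big[|V|^3W^{-3}H(V/W);\,W\in I\big].\tag{10}$$
Suppose $a\le\Omega'\lesssim d$, $H$ has spectrum in $[-\Omega',\Omega']$, $\|H\|_1\lesssim1$, and $I\subset[\Omega'/\Lambda,\infty)$. Then (10) is negligible by Lemma 2. We use this observation repeatedly.

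*Step 3: The normal case.* Take $\Omega=a\Lambda/8\asymp d$. The contribution of $W\ge a/8$ to $\int F\,dD$ is negligible.

If $W<a/8$, then either $|V|\le1/4$ or $|U|>2/a$. The first event has probability $O(d^{-6})$ under both laws, by (5) and the exponential bound on $P_0(\|X\|\ge2\sqrt d)$. By (9), $|U|^3|F(U)|$ is bounded, and on the second event it is $O(\Omega^{-M})$. Thus $|\int F\,dD|\lesssim d^{-6}$.

By (8), the right side of (6) is
$$\lesssim d^{-6}+s^{6-q}d^{-q}+s^{-3}d^{-6}\lesssim d^{-q}.$$

*Step 4: The Student case.* Take $\Omega=2^J/s$, where $J\ge0$ is an integer with
$$2^J\asymp(s\Lambda)^{(\alpha+1)/(\alpha+q)}.$$
Set $\Omega_j=2^j/s$ and $w_j=\Omega_j/\Lambda$. The contribution of $W\ge w_J$ to $\int F\,dD$ is negligible.

Next consider $I=[w_j,w_{j+1})$ with $0\le j<J$. By (9) and $\Omega_j\le\Omega$,
$$|F-F*K_{\Omega_j}|(u)=\Big|\int\epsilon(\Omega_j(u-x))F'(x)\,dx\Big|\lesssim\Pi_{\Omega_j}(u).$$
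Both $F*K_{\Omega_j}$ and $\Pi_{\Omega_j}$ have negligible integrals against $D^I$. Since $|D^I|\le D^I+2N_0^I$,
$$\Big|\int F\,dD^I\Big|\lesssim\int\Pi_{\Omega_j}\,dN_0^I+e^{-cd}.$$
By independence and the density bounds for $V$ and $W$, the density of $N_0^I$ is $\lesssim w_j^{\alpha+1}|u|^{\alpha+2}$. The last integral is therefore $\lesssim s^{\alpha+3}w_j^\alpha/(s\Lambda)$. Up to a negligible term, these blocks together contribute
$$\lesssim s^{\alpha+3}2^{J\alpha}(s\Lambda)^{-\alpha-1}\asymp s^{\alpha+3}(s\Lambda)^{-2\gamma_q}.$$

Finally, if $W<w_0$ then $|U|/s>\Lambda|V|$, so (9) gives
$$|U|^3|F(U)|\lesssim s^3(1+\Lambda|V|)^{3-M}.$$
By (4) and (5), the right side has expectation $\lesssim s^3\Lambda^{-\alpha}$ under both laws.

The first term of (8) also has order $s^{\alpha+3}(s\Lambda)^{-2\gamma_q}$. Hence the right side of (6) is $\lesssim\Lambda^{-\alpha}+s^\alpha(s\Lambda)^{-2\gamma_q}$. The last term is a power of $s$, so on $[1/\Lambda,1/a]$ it is largest at an endpoint. It is thus $\lesssim\Lambda^{-\alpha}+\Lambda^{-2\gamma_q}$. Since $\Lambda\asymp\sqrt d$, the proposition follows. ∎

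## B. Proofs for Section 4.3.3

### B.1. Preliminaries

Write $x=(y,z)\in\mathbb R\times\mathbb R^{2k}$. For integrable $g$ and $\sigma\in\mathbb R^{2k}$, let
$$\mathcal Rg(\sigma,t)=\int g(t-\sigma\cdot z,z)\,dz.$$
Given $b>a$, fix $\rho\in(0,1/4)$ with $(b-3\rho)/\sqrt{1+4\rho^2}>a$.

**Lemma 4.** *Let $p_*$ be the density of a law in $\mathcal A_d$ under which every $|\theta\cdot X|$ has density $f_0$ on $[0,b+1]$. Suppose $|g|\le p_*$, and $\mathcal Rg$ is smooth in $t$ and vanishes unless $\|\sigma\|\le2\rho$ and $|t-b|\le3\rho$. Then $p_*+g$ defines a law $P\in\mathcal B_d$ with*
$$P(|X_1|>b)-P_0(|X_1|>b)=\int_b^\infty\mathcal Rg(0,t)\,dt.$$
*There is $c_1>0$, independent of $d$, such that $P\in\mathcal A_d$ whenever $|\partial_t^2\mathcal Rg|\le c_1$.*

*Proof.* Taking $\sigma$ large shows that $\int g=0$. With $r=\sqrt{1+\|\sigma\|^2}$, the projection of $g$ in the direction $(1,\sigma)/r$ is $t\mapsto r\,\mathcal Rg(\sigma,rt)$. It is supported in a fixed compact subinterval of $(a,b+1)$, on which $f_0''$ has a positive lower bound. Projections in directions with $\theta_1=0$ vanish by continuity of the Fourier transform. All the claims follow. ∎

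We also use a formula for radial functions. Suppose $F\in C^k[0,\infty)$ and its first $k$ derivatives vanish at infinity. Integrating out two coordinates at a time shows that
$$(-\pi)^{-k}F^{(k)}(\|x\|^2),\text{ if integrable, has one-dimensional projections }F(t^2).\tag{11}$$

In the next lemma, $(x)_i$ denotes the rising factorial.

**Lemma 5.** *Let $\lambda\ge1/2$, and let $n,j\ge0$ be integers with $n\ge j+\lambda$. Then*
$$H_{n,j,\lambda}(x)=\sum_{i=0}^n\frac{(-n)_i(j+\lambda)_i}{(\lambda)_i\,i!}x^i$$
*satisfies $|H_{n,j,\lambda}|\le1$ on $[0,1]$.*

*Proof.* This polynomial solves the hypergeometric equation
$$x(1-x)H''+[\lambda-(j+\lambda-n+1)x]H'+n(j+\lambda)H=0.$$
Hence $n(j+\lambda)H^2+x(1-x)H'^2$ has derivative $[1-2\lambda+2(j+\lambda-n)x]H'^2\le0$. Its value at $0$ is $n(j+\lambda)$. ∎

### B.2. Proof of Proposition 3: Student Reference

*Step 1: A profile.* Fix an even integer $N>\alpha$, and let $T(s)=(1-s^2)_+^{2d+k}$. For $k\le j\le k+N/2$ and $|s|\le1$, termwise differentiation gives
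$$T^{(2j)}(s)=T^{(2j)}(0)\,H_{2d+k-j,\,j,\,1/2}(s^2),\qquad\left|\frac{T^{(2j+2)}(0)}{T^{(2j)}(0)}\right|=4(2d+k-j)(j+\tfrac12).$$
Put $Y(s)=T^{(2k)}(s/\rho)/T^{(2k)}(0)$. Lemma 5 gives $\|Y^{(i)}\|_\infty\lesssim d^i$ for even $i\le N$. The inequality $\|\phi'\|_\infty^2\le2\|\phi\|_\infty\|\phi''\|_\infty$ extends this to odd $i$.

For $\theta$ uniform on $S^{d-1}$ and $\tau\ge0$, we claim that
$$E\,Y(\tau\theta_1)=(1-\tau^2/\rho^2)_+^{2d}.\tag{12}$$
If $\tau\le\rho$, insert $E\theta_1^{2i}=(1/2)_i/(k+1/2)_i$ into the series for $Y$. If $\tau>\rho$, integrate by parts $2k$ times. The result is zero, because the density of $\theta_1$ is a polynomial of degree $2k-2$ on $[-1,1]$.

*Step 2: A function with localized projections.* Write $\langle x\rangle=\sqrt{1+\|x\|^2}$, and define
$$\psi(x)=\frac2{|S^{d-1}|}\,\langle x\rangle^{-d}\,Y\big(y/\langle x\rangle\big).$$
The chain rule gives
$$|\partial_y^i\psi|\lesssim|S^{d-1}|^{-1}d^i\langle x\rangle^{-d-i}\qquad(i\le N).\tag{13}$$

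The map $x\mapsto(1,x)/\langle x\rangle$ sends a hyperplane at distance $r$ from the origin onto half of a great sphere of $S^d$. Surface measure on the hyperplane is $\langle x\rangle^d(1+r^2)^{-1/2}$ times that on its image (Boman and Lindskog 2009, equation (3.7)).

For the hyperplane $y+\sigma\cdot z=t$, the great sphere is orthogonal to $(-t,1,\sigma)$. Under the uniform law on this sphere, the coordinate $y/\langle x\rangle$ is distributed as $\tau\theta_1$, where
$$\tau^2=\frac{t^2+\|\sigma\|^2}{1+t^2+\|\sigma\|^2}.$$
Since $Y$ is even, (12) gives
$$\Psi(\sigma,t):=\int\psi(t-\sigma\cdot z,z)\,dz=\frac{(1-\tau^2/\rho^2)_+^{2d}}{\sqrt{1+t^2+\|\sigma\|^2}}.$$
Thus $\Psi\ge0$, it vanishes unless $t^2+\|\sigma\|^2\le4\rho^2$, and
$$\sup_\sigma\int\Psi(\sigma,t)\,dt\asymp\int\Psi(0,t)\,dt\asymp d^{-1/2},\qquad\int|t|\Psi(0,t)\,dt\lesssim d^{-1}.\tag{14}$$

*Step 3: The perturbation.* Let $B$ be the $N$th derivative of a smooth function supported in $[-1,1]$, chosen so that $\int_0^\infty B=1$. For $0<\delta\le\rho$ and $L^2=2+2(b+1)^2$, set
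$$g(y,z)=L^{-2k}\int B(v)\,\psi(y-b-\delta v,\,z/L)\,dv.$$
Then
$$\mathcal Rg(\sigma,t)=\int B(v)\,\Psi(L\sigma,\,t-b-\delta v)\,dv,$$
which has the support required in Lemma 4. Using (14) and $\int_x^\infty B\ge1-C|x|$, we get
$$|\partial_t^2\mathcal Rg|\lesssim\delta^{-3}d^{-1/2},\qquad\int_b^\infty\mathcal Rg(0,t)\,dt\ge cd^{-1/2}-\frac C{\delta d}.\tag{15}$$

The choice of $L$ ensures that $\langle(y-b-\delta v,z/L)\rangle\ge\langle x\rangle/L$ for $|v|\le1$. Apply (13) once directly and once after $N$ integrations by parts in $v$. Since $L^{d-2k}=L$, this gives
$$|g(x)|\lesssim\frac{\langle x\rangle^{-d}}{|S^{d-1}|}\min\Big\{1,\Big(\frac{\delta d}{\langle x\rangle}\Big)^N\Big\}\le\frac{(\delta d)^\alpha\langle x\rangle^{-d-\alpha}}{|S^{d-1}|}.$$
The normalizing constant of $p_0$ has order $d^{\alpha/2}/|S^{d-1}|$. Hence
$$|g|\lesssim(\delta\sqrt d)^\alpha p_0.\tag{16}$$

Choose $\delta=C_0d^{-(\alpha+1)/(2\alpha+2q)}$. Then $\delta\sqrt d\ge C_0$, so for a large constant $C_0$ the integral in (15) is $\gtrsim d^{-1/2}$. Put $\varepsilon=c\,\delta^q\sqrt d$. For small $c$, (16) gives $|\varepsilon g|\le p_0$. When $q=3$, (15) also gives $|\partial_t^2\mathcal R(\varepsilon g)|\le c_1$. Lemma 4 applied to $p_0+\varepsilon g$ yields a gain $\gtrsim\delta^q\asymp d^{-\gamma_q}$. ∎

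### B.3. Proof of Proposition 3: Normal Reference

Our bound on the perturbation will decay only polynomially. We therefore begin by giving the reference an exponentially small heavy tail.

*Step 1: The background law.* Let $S$ be the distribution function of one plus the average of $d$ independent uniform variables on $[0,1]$. It rises from $0$ to $1$ on $[1,2]$, and $|S^{(j)}|\le(2d)^j$ for $j\le k+1$. Set
$$F(u)=\frac du\,S(u/d)-\kappa S'(u/d),$$
with $\kappa$ chosen so that $\int F(t^2)\,dt=0$. Comparing the integrals of the two terms shows that $0<\kappa\le2\sqrt2$.

The function $F$ vanishes on $[0,d]$ and equals $d/u$ on $[2d,\infty)$. On $[d,2d]$, Leibniz's rule gives $|F^{(j)}|\le C^d$ for $j\le k$. Both $p_0(x)$ and $f_0''(t)$ are at least $e^{-Cd}$ when $\|x\|^2$ and $t^2$ lie in $[d,2d]$. So by (11), for a large constant $C_1$,
$$p_*(x)=p_0(x)+e^{-C_1d}(-\pi)^{-k}F^{(k)}(\|x\|^2)$$
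satisfies the hypotheses of Lemma 4. Moreover,
$$p_*\ge p_0/2,\qquad p_*(x)\ge e^{-C_2d}\big(\|x\|/\sqrt d\big)^{-d-1}\quad\text{for }\|x\|^2\ge2d.\tag{17}$$

*Step 2: A concentrated entire function.* The function $\sin^2x/x$ is strictly log-concave on $(0,\pi)$ and is at most $\min(x,1/x)$ for $x>0$. It therefore has a unique, nondegenerate global maximum on $(0,\infty)$, say at $x_*$.

Let $L=C_3d$, where $C_3$ is a large integer, and put $\omega_0=4Lx_*/\rho\asymp d$. Define
$$w(\omega)=c_L\left(\frac{\sin^2(x_*\omega/\omega_0)}{x_*\omega/\omega_0}\right)^{2L},\qquad\text{with }c_L\text{ such that }\int_0^\infty w(\omega)\frac{d\omega}\omega=1.$$
This is an even entire function of exponential type $\rho$. Let $\ell(\tau)=\min(\tau^2,|\tau|)$. The properties just listed give
$$w(\omega_0e^\tau)\le C\sqrt L\,e^{-cL\ell(\tau)},\tag{18}$$
with absolute constants $c,C$.

*Step 3: The perturbation.* Write $n=2k$ and $\|z\|=\sqrt n\,e^\zeta$. Define
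$$g(y,z)=\frac{\|z\|^{-n}}{|S^{n-1}|}\int_0^\infty\sin(\omega(y-b))\,w(\omega)\,w(\omega e^\zeta)\,\frac{d\omega}\omega.$$
By the Paley–Wiener theorem, an entire function of exponential type $r$ that is integrable over real arguments has its Fourier transform supported in the ball of radius $r$. Applied to $w(\omega)w(\omega e^\zeta)/\omega$, this shows that $g=0$ unless $|y-b|\le\rho(1+e^\zeta)$.

At least one of $|\tau|$ and $|\tau+\zeta|$ is at least $|\zeta|/2$. So (18) gives, with new absolute constants,
$$|S^{n-1}|\,\|z\|^n\,|g(y,z)|\le C\sqrt L\,e^{-cL\ell(\zeta)}.\tag{19}$$

We compare this with (17) on the support of $g$. If $\zeta\le1$, then $y$ is bounded, and Stirling's formula gives
$$|S^{n-1}|\,\|z\|^np_*\gtrsim\sqrt n\,\exp\Big\{-\frac n2(e^{2\zeta}-1-2\zeta)\Big\}\ge\sqrt n\,e^{-Cn\ell(\zeta)}.$$
If $\zeta>1$, then $2d\le\|x\|^2\le4\|z\|^2$, so
$$|S^{n-1}|\,\|z\|^np_*\ge e^{-Cd-2\zeta}.$$
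The constants in these two bounds do not depend on $C_3$. For large $C_3$, (19) therefore gives $|g|\lesssim p_*$.

*Step 4: Its projections.* Fubini's theorem and the substitution $\xi=\omega z$ give $\mathcal Rg(\sigma,t)=A(\sigma)B(t)$, where
$$A(\sigma)=\int_{\mathbb R^n}\cos(\sigma\cdot\xi)\,\frac{w(\|\xi\|/\sqrt n)}{|S^{n-1}|\,\|\xi\|^n}\,d\xi,\qquad B(t)=\int_0^\infty\sin(\omega(t-b))\,w(\omega)\frac{d\omega}\omega.$$
Here $A$ is the characteristic function of a probability density. That density is entire of exponential type $\rho/\sqrt n$, because $n$ is even and $2L\ge n$. Hence $A(0)=1$, $|A|\le1$, and $A$ vanishes for $\|\sigma\|>\rho/\sqrt n$.

Similarly, $B$ vanishes for $|t-b|>\rho$. By (18) and the Riemann–Lebesgue lemma,
$$|B''|\lesssim d^2,\qquad\int_b^\infty B=\int_0^\infty\frac{w(\omega)}{\omega^2}\,d\omega\asymp d^{-1}.$$
For small $c$, Lemma 4 applies to $p_*+c\,d^{1-q}g$ and gives a gain of order $d^{-q}$. ∎

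### B.4. Proof of Proposition 4

Let $\lambda=(\alpha+1)/2$. Under $P_0$, $X_1$ has density $F_0(t^2)$ with $F_0(u)\propto(1+u)^{-\lambda}$. Define
$$F_1(u)=F_0(u)\Big(1-\frac{1+a^2}{1+u}\Big)_+^{2d}.$$
It vanishes for $u\le a^2$. The second factor is bounded below for $u\ge d$, so $\int F_1(t^2)\,dt\gtrsim d^{-\alpha/2}$.

For $u>a^2$ and $j\le k$, termwise differentiation gives
$$F_1^{(j)}(u)=F_0^{(j)}(u)\,H_{2d,\,j,\,\lambda}\Big(\frac{1+a^2}{1+u}\Big).$$
By Lemma 5, $|F_1^{(j)}|\le|F_0^{(j)}|$. In particular, for $t\ge a$,
$$\Big|\frac{d^2}{dt^2}F_1(t^2)\Big|\le2|F_0'(t^2)|+4t^2F_0''(t^2)\lesssim f_0''(t).$$
Fix a small constant $\varepsilon>0$. Through (11), $F_0-\varepsilon F_1$ defines a spherical sub-probability density that is at least $p_0/2$. Its projections agree with the reference on $[-a,a]$ and retain at least half of the reference curvature beyond $a$.

It remains to restore the missing mass far away. Let $S$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,a^2]$ and to $1$ on $[a^2+1,\infty)$. Add the term
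$$c_R\,S(u)\,R^{-1}e^{-\sqrt u/R},$$
where $c_R$ makes the total mass one. The constant $c_R$ stays bounded as $R\to\infty$.

For $u\ge a^2+1$, this term is completely monotone in $u$ and convex in $t=\sqrt u$. It therefore preserves both the positivity of the joint density and the convexity of the projections there. On $[a^2,a^2+1]$, the term and its first $k$ derivatives tend to zero as $R\to\infty$ with $d$ fixed, so the retained density and curvature absorb them.

The resulting law thus belongs to $\mathcal A_d$ for all large $R$. As $R\to\infty$, the added mass leaves every bounded interval. Hence
$$m_d\ge\varepsilon\int F_1(t^2)\,dt\gtrsim d^{-\alpha/2}.\qquad∎$$
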